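# Global Optimality of Monotone Differentially Private Mechanisms in the Large-Composition Regime

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study vector differentially private (DP) mechanisms under a cost constraint as the number of compositions grows. Alghamdi et al. (ISIT 2023) constructed mechanisms that approach the optimum within the class of monotone noise distributions. We show that in every dimension $m\ge3$, for convex costs of polynomial growth, this class contains the optimum over all mechanisms once the noise budget exceeds a dimension-free threshold. For quadratic cost and $\ell^2$ sensitivity $s$, a per-coordinate standard deviation of $43s/\sqrt m$ suffices. The optimal noise is then unique and radially decreasing. The threshold has the right order: below $s/(250\sqrt m)$, monotone mechanisms are bounded away from the optimum. Finally, above the threshold we find the first two asymptotic terms of the best privacy parameter, and show that one monotone mechanism attains both.**

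All proofs are in the appendices.

## I. Introduction

A differentially private mechanism [1] protects a dataset by randomizing the answers to queries. In applications such as private stochastic gradient descent [2], the queries are vectors and the mechanism is run many times. The privacy parameter then grows linearly, at a rate given by a worst-case Kullback-Leibler (KL) divergence [3]–[5]. Designing the mechanism amounts to minimizing this divergence under a cost constraint.

For scalar queries, the minimum is approached by the cactus mechanisms of [3], whose computed densities have many peaks. The vector problem was taken up by Alghamdi, Asoodeh, Calmon, Gomez, Kosut, and Sankar [4], which is the work closest to ours. They proved that spherically symmetric additive noise is optimal. They then restricted attention to *monotone* densities, for which the largest shift is the worst one and privacy accounting is tractable. Their main theorem [4, Theorem 5] says that a family of finite-dimensional convex programs approaches the best monotone mechanism. It leaves open whether the restriction loses anything.

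Other work concerns different limits or criteria. Scalar noise is optimized for vanishing sensitivity in [6], and under Rényi DP in [7]. For a single query, the Gaussian mechanism is optimal in various senses as the dimension tends to infinity [8], [9]. To our knowledge, the question left by [4] has not been answered. We answer it outside a constant-factor range of noise levels:

- For $m\ge3$ and a budget above a threshold independent of $m$, we prove that the optimal noise is unique and monotone. The programs of [4] therefore approach the optimum over *all* mechanisms. This is an exact statement at fixed dimension and sensitivity.
- We show that the conclusion fails below a second threshold, also independent of $m$.
- Above the first threshold, we determine the optimal $\varepsilon$ after $k$ compositions up to $o(\sqrt k)$, even when the mechanism may be non-additive and depend on $k$.

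Sec. II recalls the optimization problem, and Sec. III states the main theorem. Sec. IV presents the two results behind its proof. Sec. V gives the second-order asymptotics.

### A. Notation and Assumptions

Throughout, $m\ge3$, $\|\cdot\|$ is the $\ell^2$ norm on $\mathbb R^m$, and $\omega$ is uniform on the unit sphere. If $Z\sim P$, then $T_aP$ is the law of $Z+a$. We write $D(P\|Q)$ for the KL-divergence, $\mathrm V(P\|Q)$ for the variance of $\log(dP/dQ)$ under $P$, and $\mathsf E_\gamma(P\|Q):=\sup_A\{P(A)-\gamma Q(A)\}$. Logarithms are natural, $t^+:=\max(t,0)$, and $\Phi$ is the standard normal distribution function. For a spherically symmetric function $u$, we write $u(r)$ for its value at radius $r$.

## II. The Large-Composition Problem

Fix a sensitivity $s>0$, a cost function $c$, and a budget $C>0$. A Markov kernel $P_{Y|X}$ on $\mathbb R^m$ is *feasible* if $\mathbb E[c(Y-x)\mid X=x]\le C$ for every $x$. Its $k$-fold composition is $(\varepsilon,\delta)$-DP if

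$$\mathsf E_{e^\varepsilon}\Big(\prod_{i=1}^kP_{Y|X=x_i}\,\Big\|\,\prod_{i=1}^kP_{Y|X=x_i'}\Big)\le\delta\quad\text{whenever }\max_i\|x_i-x_i'\|\le s.$$

The large-composition problem is to find

$$\mathrm{KL}^\star:=\inf_{P_{Y|X}\text{ feasible}}\ \sup_{\|x-x'\|\le s}D(P_{Y|X=x}\,\|\,P_{Y|X=x'}).\tag{1}$$

A density $p$ is *monotone* if $p(tz)\ge p(z)$ for all $z$ and $t\in[0,1)$. Restricting (1) to additive noise with a monotone density gives $\mathrm{KL}^\star_{\text{monotone}}$. The programs in [4, Theorem 4] optimize over monotone densities that are constant on spherical shells and have geometric tails. We denote their limiting value [4, Eq. (31)] by $\widehat{\mathrm{KL}}$.

We use three results of [4]. In (F1) and (F3), $c$ is a continuous, nondecreasing, unbounded function of $\|x\|$ with $c(0)=0$.

- **(F1)** [4, Theorem 2] $\mathrm{KL}^\star=\inf_{P:\,\mathbb E_P[c]\le C}\sup_{\|a\|\le s}D(P\|T_aP)$.
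- **(F2)** [4, Lemma 1, Proposition 1] If $P$ is monotone and spherically symmetric, then $D(P\|T_aP)$ and $\mathsf E_\gamma(P\|T_aP)$, $\gamma\ge1$, are nondecreasing functions of $\|a\|$.
- **(F3)** [4, Theorem 5] If $c(x)\sim\beta\|x\|^{\beta'}$ at infinity for some $\beta,\beta'>0$, then $\widehat{\mathrm{KL}}=\mathrm{KL}^\star_{\text{monotone}}$.

## III. Optimality of Monotone Mechanisms Among All Mechanisms

We consider the following class of costs.

**Assumption 1.** *We have $c(x)=\tilde c(\|x\|)$, where $\tilde c:[0,\infty)\to[0,\infty)$ satisfies:*

- Positivity: *$\tilde c(0)=0$, and $\tilde c(r)>0$ for $r>0$.*
- Convexity: *$\tilde c$ is convex.*
- Growth: *for some $\alpha\ge1$, $\tilde c(tr)\le t^\alpha\tilde c(r)$ for all $t\ge1$ and $r\ge0$.*

Examples are $\|x\|^\alpha$ with $\alpha\ge1$, and the Huber costs. The following is our main result.

**Theorem 1.** *Let $m\ge3$, and let $c$ satisfy Assumption 1. There are constants $0<R^-<R^+$, depending only on $\alpha$, with the following properties.*

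*(a) If $C\ge\tilde c(R^+s)$, then exactly one feasible additive noise distribution $P^\star$ attains $\mathrm{KL}^\star$. Its density is positive, locally Lipschitz, spherically symmetric, and strictly decreasing in the radius. In particular,*

$$\mathrm{KL}^\star_{\text{monotone}}=\mathrm{KL}^\star.$$

*(b) If $C\le\tilde c(R^-s)$, then $\mathrm{KL}^\star_{\text{monotone}}>\mathrm{KL}^\star$.*

*For $c(x)=\|x\|^2$, one may take $R^+=43$ and $R^-=1/250$.*

Combining this with (F3) gives the strengthened form of [4, Theorem 5].

**Corollary 1.** *Suppose that $c$ also satisfies the tail condition in (F3). Then $\widehat{\mathrm{KL}}=\mathrm{KL}^\star$ if $C\ge\tilde c(R^+s)$, and $\widehat{\mathrm{KL}}>\mathrm{KL}^\star$ if $C\le\tilde c(R^-s)$.*

**Remark 1.** The threshold concerns the norm of the whole noise vector. For quadratic cost with $C=m\sigma^2$, part (a) requires only $\sigma\ge43s/\sqrt m$. This covers $\sigma\ge s/2$ when $m\ge7400$, and $\sigma\ge0.043s$ when $m\ge10^6$.

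**Remark 2.** We have not optimized the constants. The theorem does not decide the range between them, which contains the numerical example of [4] ($m=10$, $C=2.5$, $s=1$). It also does not cover $m=2$ or nonconvex costs.

## IV. The Optimality Equation and Its Monotone Solution

From now on $s=1$. This loses no generality, since Assumption 1 is invariant under rescaling the argument of $c$. We relax the worst shift to a random unit shift:

$$F(P):=\mathbb E_\omega\big[D(P\|T_\omega P)\big]\le\sup_{\|a\|\le1}D(P\|T_aP).\tag{2}$$

By (F2), equality holds for monotone spherically symmetric $P$. It is therefore enough to show that the relaxed problem has a unique minimizer, and that this minimizer is of that form.

For $u:\mathbb R^m\to\mathbb R$, define

$$d(x,\omega):=u(x+\omega)-u(x),\qquad\varphi(t):=t+1-e^{-t},\qquad\mathcal Hu(x):=\mathbb E\big[\varphi(d(x,\omega))\big].$$

The next result finds the minimizer by solving an equation for its negative log-density. Here $\tilde c'$ is the right derivative.

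**Proposition 1.** *Let $c$ satisfy Assumption 1, let $\lambda>0$, and put $\kappa:=\inf_P\{F(P)+\lambda\mathbb E_P[c]\}$. Suppose that $\theta,b,B>0$ satisfy*

$$\lambda\tilde c'(r)+\theta\big(\kappa-\lambda\tilde c(r)\big)\le\frac B{6b}\min\Big\{1,\frac{b^2}{1+r^2}\Big\}\quad\text{for all }r>0,\tag{3}$$

$$54Be^{2\theta}<m.\tag{4}$$

*Then there is a locally Lipschitz, spherically symmetric $u$, strictly increasing in the radius, such that*

$$\mathcal Hu+\lambda c=\kappa,\qquad\sup_\omega|d(x,\omega)|=O\big(\log(2+\|x\|)\big).\tag{5}$$

*The function $e^{-u}$ is integrable, and its normalization is the unique minimizer of $F(P)+\lambda\mathbb E_P[c]$.*

The usual rearrangement and moving-plane proofs of monotonicity need a decreasing interaction kernel, whereas the kernel in $\mathcal H$ is concentrated on a sphere. To see the obstruction, fix $\|x\|=r>0$ and set

$$U:=\frac{\langle x,\omega\rangle}r,\qquad\rho:=\|x+\omega\|=\sqrt{r^2+2rU+1},\qquad\xi:=\frac{\partial\rho}{\partial r}=\frac{r+U}\rho.\tag{6}$$

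Differentiating a spherical average in $r$ produces the operator

$$\mathcal Sf(r):=\mathbb E[\xi f(\rho)].$$

We have $|\xi|\le1$, and $\xi<0$ exactly when $r^2+\rho^2<1$. Thus $\mathcal S$ does not preserve positivity. The key fact is that two applications of $\mathcal S$ do, even with a weight between them.

**Definition 1.** Let $\nu:=(m-3)/2$. A bounded Borel function $W:(0,\infty)\to(0,\infty)$ is *admissible* if $\rho^\nu(1+\rho)W(\rho)$ is nondecreasing on $(0,2)$.

**Lemma 1.** *Let $W$ be admissible, and let $f\ge0$ be bounded and Borel. Then $\mathcal S(W\,\mathcal Sf)\ge0$. If $f$ is nondecreasing on $(0,2)$, then also $\mathcal S(Wf)\ge0$.*

**Remark 3.** On $(0,2)$ we have $\frac\nu\rho+\frac1{1+\rho}\ge\frac{m-3}4+\frac13\ge\frac m9$. Hence a bounded $W$ is admissible if $\log W$ is Lipschitz and $(\log W)'\ge-m/9$ on $(0,2)$. This allowance is linear in $m$, which is why the threshold in Theorem 1 is dimension-free.

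## V. Second-Order Optimality

Let $\varepsilon_k^\star(\delta)$ be the infimum of those $\varepsilon\ge0$ for which some feasible kernel has an $(\varepsilon,\delta)$-DP $k$-fold composition. The kernel may depend on $k$ and $\delta$.

**Theorem 2.** *In the setting of Theorem 1(a), $\mathrm V^\star:=\mathrm V(P^\star\|T_{\boldsymbol e_1}P^\star)$ is positive and finite. For every $\delta\in(0,1)$,*

$$\varepsilon_k^\star(\delta)=k\,\mathrm{KL}^\star+\sqrt{k\mathrm V^\star}\,\Phi^{-1}(1-\delta)+o(\sqrt k).$$

*Adding noise from $P^\star$ attains this expansion for every $\delta$.*

**Remark 4.** The normal approximation for a fixed mechanism is known [10]. Our converse follows the threshold-test pattern of channel-dispersion proofs [11]. Equation (5) supplies a single test statistic that works against every feasible mechanism.

## Appendix A: Proof of Lemma 1

The density of $U$ is proportional to $(1-U^2)^\nu$. Define the symmetric functions

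$$\Delta(r,\rho):=4r^2\rho^2-(r^2+\rho^2-1)^2,\qquad\Gamma(r,\rho):=(r^2+\rho^2-1)\,\Delta(r,\rho)^\nu,$$

with $\Gamma:=0$ where $\Delta\le0$. In (6), we have $1-U^2=\Delta/(4r^2)$, $\xi=(r^2+\rho^2-1)/(2r\rho)$, and $dU=\rho\,d\rho/r$. So, for a constant $\gamma_m>0$,

$$\mathcal Sf(r)=\gamma_mr^{1-m}\int_0^\infty\Gamma(r,\rho)f(\rho)\,d\rho.$$

If $r\ge1$, then $\Gamma(r,\cdot)\ge0$.

For $r<1$, we pair the two ends of each chord through the origin, as in Newton's shell theorem. Let $\rho_*:=(1-r^2)/\rho$. This maps $(1-r,\sqrt{1-r^2})$ onto $(\sqrt{1-r^2},1+r)$ and reverses the sign of $\xi=(\rho-\rho_*)/(2r)$. Moreover,

$$\Gamma(r,\rho)\rho^{1-m}\,d\rho=(2r)^{m-2}\xi(1-\xi^2)^\nu\,\frac{d\rho}\rho.$$

Therefore, for locally bounded $h$,

$$\int_0^\infty\Gamma(r,\rho)\rho^{1-m}h(\rho)\,d\rho=\int_{1-r}^{\sqrt{1-r^2}}|\Gamma(r,\rho)|\rho^{1-m}\big(h(\rho_*)-h(\rho)\big)\,d\rho.\tag{7}$$

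The second claim of the lemma follows by taking

$$h=\rho^{m-1}Wf=\big[\rho^\nu(1+\rho)W\big]\cdot\frac{\rho^{(m+1)/2}}{1+\rho}\cdot f,$$

which is nondecreasing on $(0,2)$.

For the first claim, Fubini's theorem gives $\mathcal S(W\mathcal Sf)(r)=\gamma_m^2r^{1-m}\int I(r,t)f(t)\,dt$, where

$$I(r,t):=\int_0^\infty\Gamma(r,\rho)\Gamma(t,\rho)\rho^{1-m}W(\rho)\,d\rho.$$

We show that $I\ge0$. By symmetry, assume $r\le t$. The case $r\ge1$ is immediate. For $r<1$, apply (7) with $h=\Gamma(t,\cdot)W$. It suffices to show $h(\rho_*)\ge h(\rho)$ for $1-r<\rho<\sqrt{1-r^2}$.

Since $\rho_*^2>1-r^2\ge1-t^2$, we have $h(\rho_*)\ge0$. We may thus assume $h(\rho)>0$. Then $\Delta(t,\rho)>0$, which implies $t<1+\rho$. We make two comparisons.

First, $\Delta(t,\rho)/\rho=-\rho^3+2(1+t^2)\rho-(1-t^2)^2/\rho$. We have $\rho\rho_*=1-r^2$ and $(\rho+\rho_*)^2=4r^2\xi^2+4(1-r^2)\le4$. Hence

$$\begin{aligned}\frac{\Delta(t,\rho_*)/\rho_*-\Delta(t,\rho)/\rho}{\rho_*-\rho}&=-(\rho+\rho_*)^2+(1-r^2)+2(1+t^2)+\frac{(1-t^2)^2}{1-r^2}\\&\ge\frac{(t^2-r^2)^2}{1-r^2}\ge0.\end{aligned}$$

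Second, the function

$$y\mapsto\frac{t^2+y^2-1}{1+y}=y-1+\frac{t^2}{1+y}$$

is positive at $y=\rho$ and nondecreasing for $y\ge\rho$, because $t<1+\rho$.

As $\nu\ge0$, these comparisons show that $\Gamma(t,y)/(y^\nu(1+y))$ is at least as large at $y=\rho_*$ as at $y=\rho$. Admissibility now gives $h(\rho_*)\ge h(\rho)$. ∎

## Appendix B: Proof of Proposition 1

We use the vanishing-discount method of ergodic control (see, e.g., [12]), with a continuity argument in the discount.

**Step 1: A variational inequality.** For $Z\sim P$ independent of $\omega$, let $\mu_P$ and $\mu_P'$ be the laws of $(Z,\omega)$ and $(Z-\omega,\omega)$. Then $F(P)=D(\mu_P\|\mu_P')$. In particular, $F$ is convex and weakly lower semicontinuous.

Let $u$ be continuous, with $d$ and $e^{-d}$ integrable under $\mu_P$. Symmetry of $\omega$ gives $\mathbb E_{\mu_P'}[e^d]=\mathbb E_{\mu_P}[e^{-d}]$. The elementary inequality $t\log t\ge td+t-e^d$ then yields

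$$F(P)\ge\mathbb E_{\mu_P}[d]+1-\mathbb E_{\mu_P'}[e^d]=\mathbb E_P[\mathcal Hu].\tag{8}$$

Equality holds if and only if $\mu_P=e^d\mu_P'$.

**Step 2: A discounted equation.** Fix $N>\max\{\tilde c(2),\kappa/\lambda\}$. The cost $c_N:=\min(c,N)$ is bounded and Lipschitz. For $\eta>0$, consider

$$\eta u=\mathcal Hu+\lambda c_N.\tag{9}$$

Let $\Lambda\ge1+e^{\lambda N/\eta}$. On continuous functions with values in $[0,\lambda N/\eta]$, we have $0<\varphi'(d)\le\Lambda$. So the map

$$u\mapsto\frac{\Lambda u+\mathcal Hu+\lambda c_N}{\Lambda+\eta}$$

preserves order, maps this set to itself, and contracts the supremum norm by the factor $\Lambda/(\Lambda+\eta)$. Its fixed point $u=u_\eta$ solves (9), and is spherically symmetric by uniqueness.

The same contraction estimate, with $\Lambda$ large enough, shows that bounded solutions of $\eta u_i=\mathcal Hu_i+f_i$ satisfy $\eta\|u_1-u_2\|_\infty\le\|f_1-f_2\|_\infty$. Comparing $u$ with its translates shows that $u$ is Lipschitz with constant $\lambda\,\mathrm{Lip}(c_N)/\eta$. Comparing two discounts shows that $\eta\mapsto u_\eta$ is continuous in the supremum norm.

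Let $v(r):=u'(r)$, $q(r):=\mathbb E[e^{-d}]$, and $n:=\eta+1+q$. Since $u$ is Lipschitz and $\rho$ has a density, we may differentiate under the expectation. For almost every $r$, this gives

$$v=\mathcal Kv+g,\qquad\mathcal Kf:=\frac{\mathbb E[\varphi'(d)\,\xi f(\rho)]}n,\qquad g:=\frac{\lambda\tilde c_N'}n,\tag{10}$$

$$q'(r)=\mathbb E\big[e^{-d}(v(r)-\xi v(\rho))\big].\tag{11}$$

Because $\mathbb E[\varphi'(d)]=1+q$ and $q$ is bounded, $\mathcal K$ has norm less than one on $L^\infty(0,\infty)$. Both $\mathcal K$ and $g$ are norm-continuous in $\eta$. Hence $v=(\mathrm{Id}-\mathcal K)^{-1}g$ and $q'$ are continuous in $\eta$ as elements of $L^\infty$. It follows that

$$\Theta(\eta):=\operatorname*{ess\,sup}_{0<r<2}\Big(|v|+\frac{q'}n\Big)$$

is continuous. By the Lipschitz bound, $\Theta(\eta)\to0$ as $\eta\to\infty$.

**Step 3: If $\Theta(\eta)\le m/9$, then $v\ge g\ge0$.** By Remark 3, the weights $W_j:=e^{ju}/n$, $j\in\{-1,0,1\}$, are admissible. Since $\mathcal Kf=n^{-1}\big(\mathcal Sf+e^u\mathcal S(e^{-u}f)\big)$, we have

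$$\mathcal K^2f=\frac1n\sum_{i,j\in\{0,1\}}e^{iu}\,\mathcal S\big(W_{j-i}\,\mathcal S(e^{-ju}f)\big),\qquad\mathcal Kg=\frac\lambda n\sum_{i\in\{0,1\}}e^{iu}\,\mathcal S(W_{-i}\tilde c_N').$$

Lemma 1 shows that $\mathcal K^2$ preserves positivity and that $\mathcal Kg\ge0$. Thus

$$v=\sum_{j\ge0}\mathcal K^{2j}(g+\mathcal Kg)\ge g.$$

**Step 4: If $v\ge0$, then $\Theta(\eta)<m/9$.** We first prove the gradient bound

$$v(r)\le B(1+r)e^{\theta r}.\tag{12}$$

Let $\mathcal K_+$ be $\mathcal K$ with $\xi$ replaced by $\xi^+$. It is a positive operator of norm less than one, and $v\le\mathcal K_+v+g$. We build a function satisfying the reverse inequality from two pieces.

The first piece is $\bar u:=u-u(0)\ge0$. By (8) and (9), every $P$ satisfies $\eta u(0)\le\mathbb E_P[\eta u]\le F(P)+\lambda\mathbb E_P[c]$. Hence $\eta u(0)\le\kappa$. Concavity of $\varphi$ and $\varphi(0)=0$ give $d\varphi'(d)\le\varphi(d)$. Therefore

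$$n(\bar u-\mathcal K_+\bar u)\ge\eta\bar u-\mathbb E[d\varphi'(d)]\ge\eta\bar u-\mathcal Hu\ge\lambda c_N-\kappa.\tag{13}$$

The second piece is the bounded, concave, nondecreasing function

$$\psi(r):=B\Big(y-\frac{y^2}{2b}\Big),\qquad y:=\min\{1+r,b\}.$$

Fix $r$, and let $\rho\mapsto a_0+a_1\rho$ be the tangent to $\psi$ at $r$. Then $a_1\ge0$ and $a_0-a_1=By^2/(2b)$. We claim that

$$\xi^+\psi(\rho)\le a_0|\xi|+a_1\xi\rho.$$

For $\xi\ge0$, this follows from concavity. For $\xi<0$, we have $\rho<1$, so the right side equals $|\xi|(a_0-a_1\rho)\ge0$. Since $\xi\rho=r+U$, the claim gives

$$\psi(r)-\xi^+\psi(\rho)\ge a_0(1-|\xi|)-a_1U.\tag{14}$$

Because $u$ is nondecreasing, $\varphi'(d)=1+e^{-d}$ is nonincreasing in $U$. Hence $\mathbb E[\varphi'(d)U]\le0$. Also, averaging over $U$ and $-U$,

$$\mathbb E[1-|\xi|]\ge\mathbb E\Big[\frac{1-\xi^2}2\Big]=\mathbb E\Big[\frac{1-U^2}{2(1+r^2+2rU)}\Big]\ge\frac{1-1/m}{2(1+r^2)}\ge\frac1{3(1+r^2)}.$$

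Multiplying (14) by $\varphi'(d)\ge1$ and taking expectations, we obtain

$$n(\psi-\mathcal K_+\psi)\ge\frac{a_0}{3(1+r^2)}\ge\frac B{6b}\min\Big\{1,\frac{b^2}{1+r^2}\Big\}.\tag{15}$$

Condition (3) also holds for $c_N$, because $\lambda N>\kappa$. By (13) and (15), the function $\Psi:=\psi+\theta\bar u$ thus satisfies $\Psi\ge\mathcal K_+\Psi+g$. Consequently $(v-\Psi)^+\le\mathcal K_+(v-\Psi)^+$, which forces $v\le\Psi$. So $\bar u'\le B(1+r)+\theta\bar u$, and Grönwall's inequality gives (12).

Now recall that $\xi<0$ requires both $r<1$ and $\rho<1$. By (11), (12), and $q<n$, for almost every $r\in(0,2)$,

$$|v|+\frac{q'}n\le2B(1+r)e^{\theta r}+2Be^\theta\,\mathbf 1_{\{r<1\}}\le6Be^{2\theta}.$$

By (4), the right side is less than $m/9$.

**Step 5: Removing the discount.** The set $\{\eta>0:\Theta(\eta)\le m/9\}$ is nonempty and closed in $(0,\infty)$ by Step 2. It is open by Steps 3 and 4, so it equals $(0,\infty)$. Thus $g\le v\le B(1+r)e^{\theta r}$ and $0\le\eta u(0)\le\kappa$ for every $\eta$ and every large $N$.

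Take $\eta=1/N$ and let $N\to\infty$. By the Arzelà–Ascoli theorem, along a subsequence $\bar u$ converges locally uniformly and $\eta u(0)\to\kappa_0\in[0,\kappa]$. From now on, $u$ denotes the limit. It is spherically symmetric and locally Lipschitz, satisfies (12), and solves $\mathcal Hu+\lambda c=\kappa_0$. Equivalently,

$$q=1+\mathbb E[d]+\lambda c-\kappa_0.\tag{16}$$

The functions $g$ are eventually bounded below by a positive constant on each compact subset of $(0,\infty)$. So $u$ is strictly increasing in the radius.

**Step 6: Tails.** Jensen's inequality gives $\mathbb E[d]\ge-\log q$. So (16) implies $q(r)\to\infty$. Since $q(r)\le e^{u(r)-u(r-1)}$ for $r\ge1$, the function $e^{-u}$ decays faster than every exponential.

For the upper bound on $d$, let $h(r):=u(r)-u(r-\frac12)$. If $r\ge2$ and $U\le-3/4$, then $\rho\le r-\frac12$. Hence (16) gives

$$\Pr[U\le-3/4]\;e^{h(r)}\le q(r)\le1+\lambda\tilde c(r)+h(r+\tfrac12)+h(r+1).$$

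By (12), $h$ grows at most exponentially. Substituting this on the right gives $h(r)=O(r)$, and substituting again gives $h(r)=O(\log r)$. This proves the bound on $d$ in (5).

**Step 7: Optimality and uniqueness.** If $\mathbb E_P[c]<\infty$, then $d$ and $e^{-d}$ are $\mu_P$-integrable by Step 6 and (16). So (8) gives $F(P)+\lambda\mathbb E_P[c]\ge\kappa_0$. Equality holds for the density proportional to $e^{-u}$, and hence $\kappa_0=\kappa$.

Any minimizer $P$ satisfies $\mu_P=e^d\mu_P'$. This says that the locally finite measure $e^uP$ is invariant under translation by almost every unit vector. Its periods form a closed subgroup of $\mathbb R^m$. That subgroup contains the unit sphere, so it is all of $\mathbb R^m$. Hence $e^uP$ is a multiple of Lebesgue measure. ∎

## Appendix C: Proof of Theorem 1

Assumption 1 gives $r\tilde c'(r)\le\alpha\tilde c(r)$, and $\tilde c(tr)\ge t\tilde c(r)$ for $t\ge1$. Let $G_R:=\mathcal N(0,(R^2/m)I_m)$. Put $M:=1+(\mathbb E|G|^{2\alpha})^{1/2}$, where $G$ is a standard normal scalar. From $\tilde c(r)\le\tilde c(R)(1+(r/R)^\alpha)$ and Jensen's inequality, we get the first of the two relations

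$$\mathbb E_{G_R}[c]\le M\tilde c(R),\qquad F(G_R)=\sup_{\|a\|\le1}D(G_R\|T_aG_R)=\frac m{2R^2}.\tag{17}$$

The second is the usual formula for Gaussian shifts.

### A. Proof of Part (a)

Let $F^\star(C):=\inf\{F(P):\mathbb E_P[c]\le C\}$. By tightness and lower semicontinuity, some $P^\star$ attains this infimum. It is positive, because no probability measure is invariant under a nonzero shift. The function $F^\star$ is convex, and by (17) it is finite and tends to zero at infinity. Hence it has a subgradient $-\lambda<0$ at $C$. For this $\lambda$,

$$\kappa=F^\star(C)+\lambda C,\tag{18}$$

and every minimizer for $F^\star(C)$ minimizes $F(P)+\lambda\mathbb E_P[c]$.

Suppose that Proposition 1 applies to $\lambda$. Then $P^\star$ is unique and has the stated density. By (F2), (2), and (F1),

$$\mathrm{KL}^\star_{\text{monotone}}\le\sup_{\|a\|\le1}D(P^\star\|T_aP^\star)=F^\star(C)\le\mathrm{KL}^\star\le\mathrm{KL}^\star_{\text{monotone}}.$$

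Any optimal noise $P$ satisfies $F(P)\le\mathrm{KL}^\star=F^\star(C)$, so it equals $P^\star$. It remains to verify (3) and (4).

Define $R>0$ by $\lambda\tilde c(R)=m/(2R^2)$, and set $\theta:=1/R$.

*Quadratic cost.* Testing with $G_R$ gives $\kappa\le2\lambda R^2$. Then (18) gives $R^2\ge C/2\ge43^2/2$, so $R>30$. Choose $b:=5R/3$ and $B:=15m/R^2=30\lambda R^2$. With $r=tR$, condition (3) follows from

$$2+2t-t^2\le3,\qquad(2+2t-t^2)(t^2+R^{-2})\le8+3R^{-2}\le\frac{25}3.$$

Here we used that $t^2(2+2t-t^2)$ has maximum $8$, at $t=2$. Condition (4) reads $810e^{2/R}<R^2$. It holds because $810e^{1/15}<900$.

*General cost.* By (17), $\kappa\le(1+M)\lambda\tilde c(R)$. By (18), $C\le(1+M)\tilde c(R)\le\tilde c((1+M)R)$. So $R\ge R^+/(1+M)$, and we may assume $R\ge1$. Put $L:=2\max\{\alpha,1+M\}$.

For $r\ge LR$, we have $\tilde c'(r)\le\theta\tilde c(r)/2$ and $\kappa\le\lambda\tilde c(r)/2$. The left side of (3) is then nonpositive. For $r\le LR$, it is at most

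$$(\alpha L^{\alpha-1}+1+M)\frac{\lambda\tilde c(R)}R\le\frac{L^\alpha m}{2R^3}.$$

Thus (3) holds with $b:=2LR$ and $B:=6L^{\alpha+1}m/R^2$. Condition (4) reads $324L^{\alpha+1}e^{2/R}<R^2$, which holds once $R^+$ is large enough in terms of $\alpha$. ∎

### B. Proof of Part (b)

**Step 1: A comparison density.** Let $Z\sim P$ be feasible noise. Jensen's inequality gives $\mathbb E\|Z\|\le R^-$. Let $X$ be independent of $Z$ and uniform on the unit ball, whose volume we denote by $V_m$. The function $e^{-m\|z\|/R^-}$ has integral $V_m\,m!\,(R^-/m)^m\le V_m(R^-)^m$. Using its normalization in the cross-entropy bound shows that the conditional differential entropy of $X$ given $X+Z$ is at most $\log V_m+m\log(eR^-)$. Hence

$$\sup_{\|a\|\le1}D(P\|T_aP)\ge\mathbb E_X[D(T_XP\|P)]\ge I(X;X+Z)\ge m\log\frac1{eR^-}.$$

By (F1), the same lower bound holds for $\mathrm{KL}^\star$.

We claim that, for a suitable $R^-$, there is a positive even density $p_0$ with

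$$\mathbb E_{p_0}[c]<\frac{\tilde c(1/2)}6,\qquad D_0:=\sup_{\|a\|\le1}D(p_0\|T_ap_0)<\frac56\mathrm{KL}^\star.\tag{19}$$

For a general cost, take $p_0=G_{1/(13M)}$. By (17) and convexity, its cost is at most $\frac2{13}\tilde c(1/2)$. The ratio $D_0/m$ depends only on $\alpha$, so a small enough $R^-$ gives (19).

For quadratic cost, take the Student density $p_0(z)\propto(1+25m\|z\|^2)^{-(m+3)/2}$. Under it, $\mathbb E\|Z\|^2=1/25<1/24$ and $\mathbb E[(1+25m\|Z\|^2)^{-1}]=3/(m+3)$. Jensen's inequality and $m+3\le2m$ give

$$D_0\le\frac{m+3}2\log\Big(1+\frac{75m}{m+3}\Big)\le m\log38.5<3.66m.$$

Since $\frac56\log(250/e)>3.76$, (19) holds with $R^-=1/250$.

**Step 2: A hypothetical monotone optimizer.** Suppose that $\mathrm{KL}^\star_{\text{monotone}}=\mathrm{KL}^\star$. Take a minimizing sequence of monotone densities and average each over rotations. This preserves monotonicity and cost, and by convexity it does not increase the objective. The resulting sequence is tight and bounded by $1/(V_m\|x\|^m)$.

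By Helly's selection theorem, a subsequence converges weakly to the sum of a measure with a radially nonincreasing density $p$ and a possible atom at the origin. By lower semicontinuity, the limit is feasible and optimal. Finiteness of its shift divergences excludes both the atom and bounded support. So $p$ is a positive probability density.

Choose $0<r_0<r_1<1/2$ with $\mathbb E_{p_0}[c]\le\tilde c(r_0)/6$. We need the strict inequality

$$D_1:=\sup_{\|a\|\le2r_1}D(p\|T_ap)<\mathrm{KL}^\star.\tag{20}$$

The map $x\mapsto a-x$ exchanges $p$ and $T_ap$. The standard representation of KL-divergence through $\mathsf E_\gamma$ (see [13]) therefore becomes

$$D(p\|T_ap)=\int_1^\infty(\gamma^{-1}+\gamma^{-2})\,\mathsf E_\gamma(p\|T_ap)\,d\gamma.$$

The integrand is continuous in $\gamma$, and nondecreasing in $\|a\|$ by (F2). For $Z\sim p$, the quantity $\mathsf E_1(p\|T_ap)=\Pr[|Z_1|\le\|a\|/2]$ is strictly increasing in $\|a\|$. This proves (20).

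**Step 3: Removing mass from a shell.** Let $A:=\{r_0<\|x\|<r_1\}$ and $w:=\int_Ap>0$. For small $\tau\in(0,1/2)$, define

$$p_\tau:=(1-\tau\mathbf 1_A)p,\qquad\hat p:=(1-5\tau w)p_\tau+(6\tau w-5\tau^2w^2)p_0.$$

Then $\hat p$ is an even probability density. It is feasible for small $\tau$, since

$$\mathbb E_{\hat p}[c]\le(1-5\tau w)\big(C-\tau w\tilde c(r_0)\big)+\tau w\tilde c(r_0)=C-5\tau wC+O(\tau^2).$$

Put $j(y,z):=(y-z)\log(y/z)$ and $J_a(f):=\frac12\int j(f(x),f(x+a))\,dx$. The functional $J_a$ is convex and positively homogeneous. It equals $D(f\|T_af)$ when $f$ is an even density. Hence, for $\|a\|\le1$,

$$D(\hat p\|T_a\hat p)\le(1-5\tau w)J_a(p_\tau)+6\tau wD_0.\tag{21}$$

Suppose first that $\|a\|\le2r_1$. Using $y\log(z/y)\le z$ and $-\log(1-\tau)\le2\tau$, we have $j((1-\tau)y,z)\le j(y,z)+3\tau z$. Scaling both arguments by $1-\tau$ does not increase $j$. So $J_a(p_\tau)\le D_1+3\tau$, and (21) is at most $D_1+O(\tau)$.

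Suppose next that $2r_1\le\|a\|\le1$. If $x\in A$, then $\|x\pm a\|>r_1$, so $x\pm a\notin A$ and $p(x\pm a)\le p(x)$. For $z\le y$, we have

$$j((1-\tau)y,z)\le j(y,z)+2\tau^2y.$$

Indeed, if $(1-\tau)y\ge z$, the left side is at most $j(y,z)$. Otherwise it is at most $-\tau y\log(1-\tau)$. Thus $J_a(p_\tau)\le\mathrm{KL}^\star+2\tau^2w$, and (21) is at most

$$\mathrm{KL}^\star-\tau w(5\,\mathrm{KL}^\star-6D_0)+O(\tau^2).$$

Both bounds are uniform in $a$. By (19) and (20), both are below $\mathrm{KL}^\star$ for small $\tau$. This contradicts the definition of $\mathrm{KL}^\star$. ∎

## Appendix D: Proof of Theorem 2

Let $\lambda$, $u$, and $d$ be those associated with $P^\star$. By spherical symmetry, the law of $d$ under $\mu_{P^\star}$ is that of the privacy loss at any fixed unit shift. It has mean $\mathrm{KL}^\star>0$ and variance $\mathrm V^\star$. By (5) and the cost constraint, each moment of $|d|$ under $\mu_P$ is bounded uniformly over feasible $P$. So $\mathrm V^\star<\infty$. Since $\mathbb E_{\mu_{P^\star}}[e^{-d}]=1$, the loss is not constant, and $\mathrm V^\star>0$.

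For $z\in\mathbb R$, write $\varepsilon_k:=k\,\mathrm{KL}^\star+z\sqrt{k\mathrm V^\star}$.

**Achievability.** By (F2), $\mathsf E_\gamma(P^\star\|T_aP^\star)\le\mathsf E_\gamma(P^\star\|T_{\boldsymbol e_1}P^\star)$ for $\|a\|\le1$ and $\gamma\ge1$. Symmetry and the identity $\mathsf E_\gamma(P\|Q)=1-\gamma+\gamma\mathsf E_{1/\gamma}(Q\|P)$ extend this to $0<\gamma<1$. Domination of one pair by another in every $\mathsf E_\gamma$ is preserved under products [14].

Hence the $k$-fold composition is $(\varepsilon_k,\delta_k)$-DP with

$$\delta_k=\mathbb E\big[(1-e^{\varepsilon_k-S_k})^+\big]\le\Pr[S_k>\varepsilon_k],$$

where $S_k$ is a sum of $k$ independent copies of the loss. The right side tends to $1-\Phi(z)$. This is less than $\delta$ whenever $z>\Phi^{-1}(1-\delta)$.

**Converse.** Let $z<\Phi^{-1}(1-\delta)$. Suppose that for infinitely many $k$, some feasible kernel has an $(\varepsilon_k,\delta)$-DP $k$-fold composition.

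Fix such a $k$. Let $X$ be uniform on a large ball, and let $P_k$ be the law of $Y-X$. Then $\mathbb E_{P_k}[c]\le C$. Take independent copies $X_i,\omega_i$, run the mechanism either on the inputs $(X_i)$ or on the inputs $(X_i-\omega_i)$, and record $(Y_i-X_i,\omega_i)_{i\le k}$.

In the first case, the record has law $\mu_{P_k}^{\otimes k}$. In the second case, its law is within total variation $k\zeta$ of $(\mu_{P_k}')^{\otimes k}$, where $\zeta$ is the total variation distance between $(X-\omega,\omega)$ and $(X,\omega)$. Choose the ball so large that $k\zeta e^{\varepsilon_k}\le1/k$. The DP inequality and Markov's inequality then give, for every measurable $f$ and every $t$,

$$\mu_{P_k}^{\otimes k}\Big(\sum_{i=1}^kf(Z_i,\omega_i)\ge t\Big)-\delta-\frac1k\le e^{\varepsilon_k-t}\big(\mathbb E_{\mu_{P_k}'}[e^f]\big)^k.\tag{22}$$

By tightness, pass to a subsequence along which $P_k$ converges weakly to a feasible $P$. Take $f$ bounded and continuous, and $t=k(\mathbb E_{\mu_P}[f]-\tau)$ with $\tau>0$. By Chebyshev's inequality, the left side of (22) tends to $1-\delta>0$. Taking logarithms, dividing by $k$, and letting $k\to\infty$ and then $\tau\to0$ gives

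$$\mathbb E_{\mu_P}[f]-\log\mathbb E_{\mu_P'}[e^f]\le\mathrm{KL}^\star.$$

By the Donsker–Varadhan formula [15], the supremum of the left side over such $f$ is $F(P)$. Thus $F(P)\le F^\star(C)$, and uniqueness gives $P=P^\star$. The uniform moment bounds now imply $\operatorname{Var}_{\mu_{P_k}}(d)\to\mathrm V^\star$.

Finally, choose $z<z'<\Phi^{-1}(1-\delta)$. Apply (22) with $f=d$ and $t=k\mathbb E_{\mu_{P_k}}[d]+z'\sqrt{k\mathrm V^\star}$. By the Berry–Esseen theorem, the left side tends to $1-\Phi(z')-\delta>0$. On the other hand, $\log y\le y-1$, (5), and (18) give

$$\mathbb E_{\mu_{P_k}}[d]-\log\mathbb E_{\mu_{P_k}'}[e^d]\ge\mathbb E_{P_k}[\mathcal Hu]\ge\kappa-\lambda C=\mathrm{KL}^\star.$$

So the right side of (22) is at most $\exp\big((z-z')\sqrt{k\mathrm V^\star}\big)$, which tends to zero. This is a contradiction. ∎
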